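\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\dist}{\operatorname{dist}}

\title{Non-Convex Components Can Square the Number of Rounds\\ in Distributed Convex Optimization}
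\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $S$ networked agents who minimize the average of their functions to accuracy $\eps$ over a ball of radius $R$ in $\RR^D$. The average is convex, but the individual functions need not be. Each has an $N$-Lipschitz gradient of norm at most $L$. Standard gradient methods take $O(T_\eps)$ iterations, where $T_\eps=\min\{(LR/\eps)^2,\sqrt{NR^2/\eps}\}$. We prove that every randomized protocol needs $\Omega(T_\eps)$ rounds, even with unlimited local computation and arbitrary $B$-bit messages, provided that $S\gtrsim T_\eps^5$ and $D\gtrsim T_\eps^3\log(SBD)$. For convex components, $O(LR/\eps)$ rounds suffice on a complete graph. Thus, for large $N$, giving up convexity of the components raises the round complexity from order at most $1/\eps$ to order exactly $1/\eps^2$. If the bounds $L$ and $N$ are imposed only on the average, as is natural after random function sharing, two agents suffice for the lower bound. In that case the round complexity on every connected graph is $\Theta(T_\eps)$ times the diameter, provided that $D\gtrsim T_\eps^5\log(SBD)$ and a message can hold a vector.
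\end{abstract}

\section{Introduction}

Learning and estimation over networks lead to the problem
\[
\min_{x\in\cX}\; f(x)\triangleq\frac1S\sum_{I=1}^S f_I(x),
\]
in which only agent $I$ knows $f_I$. Gade and Vaidya \cite{GV} showed that the consensus and projected gradient method of \cite{RNV} converges when only $f$ is convex, as long as the $f_I$ have bounded, Lipschitz gradients. They called this setting a convex sum of non-convex functions. It is the basis of privacy schemes in which agents add cancelling random functions to their objectives \cite{GV,GV2,GGCV,PH}. We ask how much communication the relaxation costs.

The known costs do not affect the exponent of the accuracy $\eps$. For smooth, strongly convex sums, the number of rounds changes by at most logarithmic factors \cite{Ye}, part of which is unavoidable for first-order methods (see \cite{YK}). In incremental gradient models, the known gap is a power of the number of components \cite{AZ,ZG}. Without a useful smoothness bound the question has been open. For convex components, $O(LR/\eps)$ rounds suffice on a complete graph \cite{LLZ,SBBLM}, although a black-box method needs order $(LR/\eps)^2$ subgradients. For non-convex components, randomized smoothing takes $O(D^{1/4}LR/\eps)$ rounds \cite{SBBLM}, and the best dimension-free bound is $O((LR/\eps)^2)$. The best lower bound we know of in this regime is $\Omega(LR/\eps)$. It is inherited from convex components and was proved under a span-type restriction on the algorithm \cite{AS,SBBLM}. Arjevani and Shamir \cite{AS} asked for multi-round lower bounds without such restrictions. Bounds on the total number of bits, such as those in \cite{TL,Gha}, do not constrain the rounds once messages are long.

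In this report we show that the quadratic loss is real, and that no protocol avoids it. Let $\Delta$ be the diameter of the network, let $B$ be the message length in bits, and put
\begin{equation}\label{Eq:Teps}
T_\eps=\min\Big\{\big(LR/\eps\big)^2,\ \sqrt{NR^2/\eps}\Big\}.
\end{equation}
Here $L$ bounds gradients, $N$ is their Lipschitz constant and $R$ is the radius of the ball $\cX$. Standard methods use $O(\Delta T_\eps)$ rounds (Claim~\ref{Cl:Upper}). For $T_\eps$ larger than an absolute constant $C$, we prove two lower bounds. Both hold for all randomized protocols.

\begin{itemize}
\item \emph{Bounds on every component} (Theorem~\ref{Th:Many}). If $S\ge CT_\eps^5$ and $D\ge CT_\eps^3\log(SBD)$, then $\Omega(\rho T_\eps)$ rounds are necessary. Here $\rho\geq1$ is the distance between any two disjoint sets of at least $S/4$ agents each. This is tight on complete graphs, stars, paths, cycles and square grids.
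\item \emph{Bounds on the average only} (Theorem~\ref{Th:Two}). If $D\ge CT_\eps^5\log(SBD)$, then $\Omega(\Delta T_\eps)$ rounds are necessary on every connected graph with $S\ge2$. This is tight on every such graph.
\end{itemize}
Tightness is meant for messages long enough to hold one vector of logarithmic precision.

These results do not follow from lower bounds for parallel oracle algorithms \cite{Nem,DG,BJLLS}. An agent knows its whole function and may minimize, integrate or hash it. This is how convex components beat the oracle bound. Moreover, the usual hard functions have short descriptions, so one linear hash of the sum identifies them however they are split. Our instances therefore contain a very large number of decoy directions. Few decoys are active at any one point, so a small quadratic term keeps the average convex. The main analytic step is an exact splitting of a smoothed maximum into two parts, each of which can be hidden among arbitrarily many decoys at a constant cost in $L$ and $N$.

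Several ingredients are borrowed. The maximum of shifted linear functions is due to Nemirovski \cite{Nem}, and smoothed versions appear in \cite{GN,DG}. Dividing a chain into odd and even links held far apart comes from \cite{AS,SBBLM}. Flattening a function near zero to hide directions comes from \cite{WS}. Our communication problems combine pointer chasing \cite{NW} with multi-party disjointness and the gap-$\ell_\infty$ problem \cite{SS,BJKS}, and we use the information-theoretic tools of \cite{BJKS}.

\subsection{Motivating Example -- The Cost of Obfuscation}\label{Sec:Example}

Suppose two agents hold the functions $0$ and $2f$, where $f$ is convex and $L$-Lipschitz. The second agent can find the optimum alone. Now apply random function sharing \cite{GV}: the functions become $\Lambda$ and $2f-\Lambda$ for a random function $\Lambda$, and all further computation uses only these obfuscated functions. The optimum has not moved. One might hope that a good solver reaches it in $O(LR/\eps)$ rounds, as for two convex $L$-Lipschitz components.

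Theorem~\ref{Th:Two} rules this out in high dimension. It gives a random $f$ and an independent mask $\Lambda$ for which every solver needs $\Omega((LR/\eps)^2)$ rounds. Both obfuscated functions have bounded, Lipschitz gradients, as required in \cite{GV}, although the constants are large. Theorem~\ref{Th:Many} shows that with many agents the same loss occurs when every component obeys the bound $L$.

\subsection{Notation}

Agents are indexed by $I$, and $f^*=\min_{\cX}f$. Norms are Euclidean or spectral. We write $[m]=\{1,\dots,m\}$ and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

Total variation distance, relative entropy and mutual information (in nats) are denoted by $\TV$, $\KL$ and $\MI$. The Hellinger distance is the metric given by $\hel^2(P,P')=1-\sum_\tau\sqrt{P(\tau)P'(\tau)}$.

\subsection{Organization}

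Section~\ref{Sec:Problem} gives the model and the upper bounds. Section~\ref{Sec:Analysis} proves the lower bound for many agents and then the one for two agents. Section~\ref{Sec:Discussion} covers consequences and limitations.

\section{Problem Formulation and Algorithm}\label{Sec:Problem}

Fix $L,R,\eps>0$ and $N\in(0,\infty]$. The value $N=\infty$ means that no particular Lipschitz constant is prescribed. We normalize $f$ as an average, where \cite{GV} uses a sum.

\begin{assumption}[Objective Functions]\label{As:Obj}
Each $f_I:\RR^D\to\RR$ has a bounded, Lipschitz gradient, and $f$ is convex on $\RR^D$. The decision set is $\cX=\{x:\|x\|\le R\}$.
\end{assumption}

\begin{assumption}[Bounds on the Average]\label{As:Global}
The gradient of $f$ is $N$-Lipschitz and has norm at most $L$ on $\RR^D$.
\end{assumption}

\begin{assumption}[Bounds on Every Component]\label{As:Local}
The gradient of each $f_I$ is $N$-Lipschitz and has norm at most $L$ on $\RR^D$.
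\end{assumption}

Assumption~\ref{As:Local} implies Assumption~\ref{As:Global}.

The $S\ge2$ agents are the vertices of a fixed connected undirected graph of diameter $\Delta$, which they all know. In each synchronous round of a \emph{protocol}, every agent sends a $B$-bit string to each neighbor. The string may depend in any way on the agent's entire function, on the messages it received earlier, and on shared randomness. After the last round, a designated agent outputs $\hat x\in\cX$. The protocol \emph{solves} a class of instances if $f(\hat x)-f^*\le\eps$ with probability at least $1/2$ on every instance in the class. We extend its rules arbitrarily to inputs outside the class. Some limit on messages is necessary, because one real number can encode a continuous function.

\subsection{Algorithm}

The matching algorithm aggregates gradients along a spanning tree. The following claim is standard, and we include it to account for finite messages. Its second part uses Moreau smoothing, as suggested in \cite{AS}.

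\begin{claim}[Upper Bounds]\label{Cl:Upper}
Let $T_\eps\ge1$ and $B\ge CD\log(SDLR/\eps)$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{As:Obj} and \ref{As:Global}, a deterministic protocol solves the problem in $O(\Delta T_\eps)$ rounds.
\item[(b)] Under Assumptions~\ref{As:Obj} and \ref{As:Local}, if every $f_I$ is convex, then $O(\Delta\min\{LR/\eps,\sqrt{NR^2/\eps}\})$ rounds suffice.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Let $\zeta=c\eps/(RT_\eps)$. At a commonly known point $x$, agent $I$ rounds $(\sqrt D/\zeta)\nabla f_I(x)$ to the nearest integer vector. The sum of these vectors has coordinates of absolute value at most $S(L\sqrt D/\zeta+1)$. It is therefore determined by its residue modulo any integer larger than twice this number. The agents add residues up a breadth-first tree and broadcast the result. After at most $2\Delta$ rounds, all of them hold the same estimate of $\nabla f(x)$, with error at most $\zeta$.

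They can now all run the same first-order method. After $k$ steps, projected subgradient descent with averaging has error $O(LR/\sqrt k+R\zeta)$. The fast gradient method has error $O(NR^2/k^2+kR\zeta)$ \cite{DGN}. For $k=O(T_\eps)$, one of these is at most $\eps$.

(b) Agent $I$ replaces $f_I$ by $x\mapsto\min_y\{f_I(y)+\frac{L^2}{2\eps}\|x-y\|^2\}$. This function is convex, $L$-Lipschitz and within $\eps/2$ of $f_I$, and its gradient is $(L^2/\eps)$-Lipschitz. Part (a) with accuracy $\eps/2$ gives $O(\Delta LR/\eps)$ rounds. The other term comes from (a) directly.
\end{proof}

\section{Lower Bound Analysis}\label{Sec:Analysis}

Fix an integer $T\ge10$ and set
\[
\delta=\frac{1}{100\,T^{3/2}},\qquad \lambda=T\delta=\frac1{100\sqrt T},\qquad K=\lceil200/\delta^2\rceil .
\]
We take $R=1$ and rescale later. Let $\BB$ be the open ball of radius $4$ about the origin. A function is \emph{$A$-regular} on an open convex set if its gradient there has norm at most $A$ and is $(A/\delta)$-Lipschitz. It suffices to check these bounds near each point. \emph{Regular} means $A$-regular for an absolute constant $A$.

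Let $\cU=\{\pm D^{-1/2}\}^D$. An indexed family $(u_i)$ in $\cU$ is \emph{good} if
\[
\tfrac12\|b\|^2\le\Big\|\sum_i b_iu_i\Big\|^2\le2\|b\|^2
\]
for all real vectors $b$ with at most $K$ non-zero entries. A vector $u$ is \emph{active} at $x$ if $|\ip ux|\ge\delta/2$. If $K$ members of a good family were active at $x\in\BB$, we would have $50\le K\delta^2/4\le2\|x\|^2\le32$. Hence
\begin{equation}\label{Eq:Active}
\text{fewer than $K$ members of a good family are active at any $x\in\BB$.}
\end{equation}

We use two published results. The first is the restricted isometry property of random sign matrices \cite[Section 5]{BDDW}. The second combines the cut-and-paste and Pythagorean lemmas of \cite{BJKS}.

\begin{lemma}\label{Lem:RIP}
If $D\ge CK\log(2n)$, then $n$ independent uniform elements of $\cU$ form a good family with probability at least $0.99$.
\end{lemma}

\begin{lemma}\label{Lem:Rect}
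Let $\Pi(a,b)$ be the law of the transcript of a two-party private-coin protocol on inputs $a,b$. For all $a,a',b,b'$:
\begin{enumerate}
\item[(a)] $\hel(\Pi(a,b),\Pi(a',b'))=\hel(\Pi(a',b),\Pi(a,b'))$;
\item[(b)] $\hel(\Pi(a,b),\Pi(a',b))$ and $\hel(\Pi(a,b),\Pi(a,b'))$ are both at most $\sqrt2\,\hel(\Pi(a,b),\Pi(a',b'))$.
\end{enumerate}
\end{lemma}

We also use the standard inequalities $\hel^2\le\TV\le\sqrt2\,\hel$, $\hel^2\le\KL$ and $\TV\le\sqrt{\KL}$. If $W_1,\dots,W_m$ are independent and $\Pi$ is a string of $M$ bits, the chain rule gives
\begin{equation}\label{Eq:Super}
\sum_{s=1}^m\MI(W_s;\Pi)\le M .
\end{equation}

\subsection{The Convex Objective and the Network}

For $0\le k\le T$ and $z=(z_0,\dots,z_k)$, define
\[
F_k(z)=\max_p\Big\{\sum_{j=0}^kp_j(z_j-6j\delta)-\frac\delta2\|p\|^2\Big\},
\]
where $p$ ranges over probability vectors. Write $F=F_T$. The function $F_k$ is convex, its gradient is the unique maximizer $p$, and this gradient is $(1/\delta)$-Lipschitz. Also
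\begin{equation}\label{Eq:Sandwich}
\max_j(z_j-6j\delta)-\delta/2\ \le\ F_k(z)\ \le\ \max_j(z_j-6j\delta).
\end{equation}

\begin{lemma}\label{Lem:Chain}
If $i<j$ and $|z_i|,|z_j|\le2\delta$, then $\partial_jF_k(z)=0$. If $|z_{k-1}|,|z_k|\le2\delta$, then $F_k(z)=F_{k-1}(z_0,\dots,z_{k-1})$.
\end{lemma}

\begin{proof}
Suppose the maximizer has $p_j>0$. Optimality gives $z_j-6j\delta-\delta p_j\ge z_i-6i\delta-\delta p_i$. Then $\delta p_i\ge6\delta-4\delta$, which contradicts $p_i\le1$. In the second statement the maximizer thus has $p_k=0$, so the two maxima agree.
\end{proof}

Next we show that a small perturbation of the chain function can be made convex by an operation that each agent performs separately.

\begin{lemma}\label{Lem:Convexify}
There are a smooth function $\chi$ supported in $\{\|x\|\le3\}$ and a regular function $\Psi$, depending only on $D$ and $T$, with the following properties.
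\begin{enumerate}
\item[(a)] If $g$ is regular on $\BB$ and $|g(0)|\le1$, then $\chi g+\Psi$ is regular on $\RR^D$.
\item[(b)] Let $v_0,\dots,v_T$ be a good family and $\Phi(x)=F(\ip{v_0}x,\dots,\ip{v_T}x)$. Let $\cE$ be $\lambda\delta$-regular on $\BB$, with $\cE(0)=0$. Then $f=\chi\cdot(\Phi+\cE)+\Psi$ is convex and regular on $\RR^D$. Moreover, for $x\in\cX$,
\begin{equation}\label{Eq:Gap}
\ip{v_T}x\ge-\delta\quad\Longrightarrow\quad f(x)-f^*>\frac1{3\sqrt T}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Take a radial $\chi:\RR^D\to[0,1]$ with a fixed smooth profile, equal to $1$ for $\|x\|\le2$ and to $0$ for $\|x\|\ge3$. Its gradient and Hessian are bounded by absolute constants. Let $H(t)=t^2/2$ on $[0,3]$ and $H(t)=3t-9/2$ for $t\ge3$. Put
\[
\Psi(x)=\lambda H(\|x\|)+C_1H\big((\|x\|-1)_+\big),
\]
with an absolute constant $C_1$ chosen below. This function is convex and regular. Part (a) follows from the product rule, since $|g|\le C$ on $\BB$.

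In (b), $\Phi$ is convex and regular, and $|\Phi(0)|\le\delta/2$. So (a) applies to $g=\Phi+\cE$. Almost everywhere on $\BB$ we have $\nabla^2g\succeq-\lambda\,\mathrm{Id}$ and
\[
\nabla^2(\chi g)=\chi\nabla^2g+\nabla\chi\nabla g^{\top}+\nabla g\nabla\chi^{\top}+g\nabla^2\chi .
\]
The last three terms vanish outside the shell $2\le\|x\|\le3$, and their sum has norm at most an absolute constant $C_2$ inside it. The Hessian of $\Psi$ is at least $\lambda\,\mathrm{Id}$ for $\|x\|<3$, and at least $(\lambda+C_1/2)\,\mathrm{Id}$ inside the shell. Take $C_1=2C_2$. Then $f$ has a Lipschitz gradient and an almost everywhere positive semidefinite Hessian, so it is convex.

Let $V$ have columns $v_0,\dots,v_T$, and put $x^\circ=-V(V^\top V)^{-1}\mathbf 1/(2\sqrt T)$. Then $\|x^\circ\|^2\le2(T+1)/(4T)\le1$, and $\ip{v_j}{x^\circ}=-50\lambda$ for all $j$. By \eqref{Eq:Sandwich}, $\Phi(x^\circ)\le-50\lambda$. If $\ip{v_T}x\ge-\delta$, then $\Phi(x)\ge-(6T+3/2)\delta\ge-8\lambda$. On $\cX$ we have $|f-\Phi|\le\lambda\delta+\lambda/2\le\lambda$. Hence $f(x)-f^*\ge40\lambda>1/(3\sqrt T)$.
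\end{proof}

\paragraph{Rescaling.} Let $\theta=c\min\{L,NR\delta\}$. For small $c$, replacing a regular function $\phi$ by $\theta R\,\phi(x/R)$ gives an $N$-Lipschitz gradient of norm at most $L$. The gap in \eqref{Eq:Gap} becomes
\[
\frac{\theta R}{3\sqrt T}=\frac c3\min\Big\{\frac{LR}{\sqrt T},\frac{NR^2}{100\,T^2}\Big\}.
\]
This exceeds $\eps$ when $T=\lfloor c_0T_\eps\rfloor$ for a small absolute constant $c_0\le 1$. We use this $T$ in both theorems. It therefore suffices to treat $R=1$, regular functions, and accuracy $1/(3\sqrt T)$.

\medskip
We now remove the network. Let $\cA$ and $\cB$ be disjoint sets of agents. In a \emph{phased protocol}, these agents write bits on a public board according to a fixed schedule. Each bit is a function of the writer's input and the current board. Only members of $\cA$ write in odd phases, and only members of $\cB$ write in even phases. A phase may contain any amount of interaction within its group.

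\begin{lemma}\label{Lem:Phases}
Let $\cA$ and $\cB$ be at distance $\rho\ge1$, and fix the functions of all other agents. A deterministic protocol with $r\le\rho T/4$ rounds can be simulated by a phased protocol with $T-1$ phases and at most
\[
M=S^3TB+\lceil D\log_2(5/\delta)\rceil
\]
bits. The final board determines a point $\hat y\in\cX$ with $\|\hat y-\hat x\|\le\delta/2$.
\end{lemma}

\begin{proof}
The members of $\cA\cup\cB$ write all their messages on the board. Anyone can then simulate the remaining agents. Divide time into epochs of $\rho$ rounds. A message sent by $\cB$ in an epoch needs $\rho$ rounds to influence a member of $\cA$. It therefore cannot affect what $\cA$ sends in that epoch, and the same holds with the groups exchanged. So two phases simulate one epoch.

The unit ball has a $\delta/2$-net of at most $(5/\delta)^D$ points. If the output agent belongs to $\cA\cup\cB$, it writes the nearest net point within two more phases. Otherwise the board already determines its output. The number of phases is at most $2\lceil r/\rho\rceil+2\le T/2+4\le T-1$. The network messages contain at most $rS^2B\le S^3TB$ bits.
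\end{proof}

If $T\le D$, then $\log M=O(\log(SBD))$. By \eqref{Eq:Gap}, a successful run on an objective from Lemma~\ref{Lem:Convexify}(b) makes $v_T$ active at $\hat y$. We will show that this event is unlikely.

\subsection{Many Agents}

Fix a smooth $\beta_0:\RR\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
\[
\beta(t)=\beta_0(t/\delta),\qquad\psi(t)=t\,(1-\beta(t)),\qquad\omega(s,t)=t\,(1-\beta(s)\beta(t)).
\]
For $z\in\RR^{T+1}$ we define three vectors $Z^0,Z^{\cA},Z^{\cB}\in\RR^{T+1}$. Each has $0$th coordinate $z_0$. For $j\ge1$,
\[
Z^0_j=\psi(z_j),\qquad
Z^{\cA}_j=\begin{cases}\omega(z_{j-1},z_j)&j\text{ odd},\\ \psi(z_j)&j\text{ even},\end{cases}\qquad
Z^{\cB}_j=\begin{cases}\psi(z_j)&j\text{ odd},\\ \omega(z_{j-1},z_j)&j\text{ even}.\end{cases}
\]
Let $G_{\cA}(z)=2F(Z^{\cA})-F(Z^0)$ and $G_{\cB}(z)=2F(Z^{\cB})-F(Z^0)$.

\begin{lemma}\label{Lem:Split}
For every $z$, we have $\frac12\big(G_{\cA}(z)+G_{\cB}(z)\big)=F(z)$.
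\end{lemma}

\begin{proof}
We must show that $F(Z^{\cA})+F(Z^{\cB})=F(z)+F(Z^0)$. Call an index $j$ small if $|z_j|<2\delta$. The four vectors agree at every index that is not small, and their entries at small indices lie in $[-2\delta,2\delta]$. If no index is small, we are done.

Otherwise let $i$ be the first small index. By Lemma~\ref{Lem:Chain}, in each of the four vectors we may move the entries at all later small indices to $0$ without changing $F$. The vectors then differ at most in coordinate $i$. If $i=0$, they coincide. If $i\ge1$, then $\beta(z_{i-1})=0$, so $\omega(z_{i-1},z_i)=z_i$. One of $Z^{\cA}_i,Z^{\cB}_i$ therefore equals $z_i$, and the other equals $Z^0_i$.
\end{proof}

Each coordinate $l\ge1$ of $Z^{\cA}$ and of $Z^0$ has the form $\phi(z_{j-1},z_j)$, where $j$ is the odd member of $\{l,l+1\}$ and
\begin{equation}\label{Eq:Features}
\phi(s,t)\in\{\psi(s),\ \psi(t),\ \omega(s,t)\}.
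\end{equation}
Here $z_{T+1}$ is a dummy variable. The same holds for $Z^{\cB}$ and $Z^0$ with the even member. These three functions vanish near the origin, which lets us mix the true pair with decoys.

\begin{lemma}\label{Lem:Decoy}
Let $\phi$ be as in \eqref{Eq:Features} and let $m\ge1$. There is a function $\hat\phi:(\RR^2)^m\to\RR$, regular with a constant independent of $m$, such that:
\begin{enumerate}
\item[(a)] replacing an argument in $[-\delta/2,\delta/2]^2$ by $(0,0)$ does not change $\hat\phi$;
\item[(b)] if all arguments except possibly $y_k$ lie in this square, then $\hat\phi(y_1,\dots,y_m)=\phi(y_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta(s,t)=|s|(1-\beta(2s))+|t|(1-\beta(2t))$. Both $\phi$ and $\vartheta$ are smooth and regular, and both vanish on the square. If $\max\{|s|,|t|\}\le\delta$, then $\phi=0$. Otherwise $|\phi|\le\max\{|s|,|t|\}\le\vartheta$. So $\vartheta$ and $\phi+\vartheta$ are non-negative. Define
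\[
\Gamma_q(y_1,\dots,y_m)=\Big(\sum_kq(y_k)^2\Big)^{1/2},\qquad\hat\phi=\Gamma_{\phi+\vartheta}-\Gamma_\vartheta .
\]
Properties (a) and (b) are immediate. It remains to show that $\Gamma_q$ is $3A$-regular whenever $q\ge0$ is smooth and $A$-regular on $\RR^2$.

Non-negativity of $q$ at $y-(\delta/A)\nabla q(y)$ gives
\begin{equation}\label{Eq:Self}
\|\nabla q(y)\|^2\le(2A/\delta)\,q(y).
\end{equation}
For $\zeta>0$, let $\Gamma=(\zeta^2+\sum_kq(y_k)^2)^{1/2}$ and $a_k=q(y_k)/\Gamma$, so that $\|a\|\le1$. The gradient of $\Gamma$ has blocks $a_k\nabla q(y_k)$, and its norm is at most $A$. For a direction $d=(d_k)$, put $b_k=\ip{\nabla q(y_k)}{d_k}$. Then
\[
\nabla^2\Gamma[d,d]=\sum_ka_k\nabla^2q(y_k)[d_k,d_k]+\frac{\|b\|^2-\ip ab^2}{\Gamma}.
\]
The first term has absolute value at most $(A/\delta)\|d\|^2$. By \eqref{Eq:Self}, the second lies between $0$ and $(2A/\delta)\sum_ka_k\|d_k\|^2\le(2A/\delta)\|d\|^2$. Thus $\Gamma$ is $3A$-regular. As $\zeta\to0$ it converges uniformly to $\Gamma_q$, and the bounds pass to the limit by the Arzel\`a--Ascoli theorem.
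\end{proof}

\paragraph{The instance.} Let $|\cA|=|\cB|=n=\lceil S/4\rceil$, and let $m=400\,T^2S^2M$. Draw $v_0,\dots,v_{T+1}$ independently and uniformly from $\cU$, and put $e_j=(v_{j-1},v_j)$.

Every member of $\cA\cup\cB$ receives $v_0$. An agent $I\in\cA$ also receives a list $X_{I,j}$ for each odd $j\in[T+1]$, and an agent $I\in\cB$ receives one for each even $j\in[T+1]$. The list $X_{I,j}$ consists of $m$ pairs from $\cU^2$. One uniformly random position holds $e_j$, and the other positions hold uniform \emph{decoy} pairs. All positions and decoys are independent, also across agents.

For $I\in\cA$, define $Y^{\cA}_I(x)$ and $Y^0_I(x)$ from the formulas for $Z^{\cA}$ and $Z^0$. Replace $z_0$ by $\ip{v_0}x$ in coordinate $0$. Replace each other coordinate $\phi(z_{j-1},z_j)$, with $j$ odd, by
\[
\hat\phi\Big(\big(\ip ux,\ip{u'}x\big)_{(u,u')\in X_{I,j}}\Big).
\]
Put
\[
g_I=\frac S{2n}\Big(2F(Y^{\cA}_I)-F(Y^0_I)\Big).
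\]
Define $g_I$ for $I\in\cB$ in the same way, using $Z^{\cB}$ and even $j$. All other agents have $g_I=0$. Finally, let $f_I=\chi g_I+\Psi$.

\begin{lemma}\label{Lem:Instance}
Suppose that $S\ge CT^5$, and that $v_0,\dots,v_{T+1}$ together with all decoy vectors form a good family. Then every $f_I$ is regular on $\RR^D$, and their average has the form in Lemma~\ref{Lem:Convexify}(b).
\end{lemma}

\begin{proof}
Let $Y$ be one of the two maps of an agent $I\in\cA\cup\cB$. First regard it as a function of the vector $y$ consisting of $\ip{v_0}x$ and all inner products with list entries. Each coordinate $Y_l$ is regular. Each $Y_l$ with $l\ge1$ depends on one list, and each list feeds at most two coordinates. Hence the Jacobian of $Y$ has norm at most $C$. The gradient of $F\circ Y$ is $\sum_lp_l\nabla Y_l$, where $p=\nabla F(Y)$ is a probability vector. Between two points $y$ and $y'$, it changes by at most
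\[
\sum_lp_l\|\nabla Y_l(y)-\nabla Y_l(y')\|+C\|p-p'\|\le(C/\delta)\|y-y'\|.
\]
So $F\circ Y$ is regular in $y$.

Fix $x\in\BB$. By Lemma~\ref{Lem:Decoy}(a), near $x$ we may replace by $(0,0)$ every pair with no vector active at $x$. Each member of the good family occurs at most once in the agent's lists. By \eqref{Eq:Active}, fewer than $K$ pairs remain. Apply goodness separately to their first and second vectors. The linear map from $x$ to the remaining entries of $y$ then has norm at most $\sqrt{1+2+2}$. Thus $g_I$ is regular on $\BB$. Since $|g_I(0)|\le2|F(0)|\le\delta$, Lemma~\ref{Lem:Convexify}(a) shows that $f_I$ is regular.

For $I\in\cA$, put $\cE_I(x)=g_I(x)-\frac S{2n}G_{\cA}(\ip{v_0}x,\dots,\ip{v_T}x)$, and similarly for $I\in\cB$. The subtracted function is regular by the same argument with $m=1$. So $\cE_I$ is regular on $\BB$, and $\cE_I(0)=0$. Lemma~\ref{Lem:Split} gives
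\[
\frac1S\sum_Ig_I=\Phi+\cE,\qquad\cE=\frac1S\sum_{I\in\cA\cup\cB}\cE_I .
\]
By Lemma~\ref{Lem:Decoy}(b), $\cE_I$ vanishes near $x$ unless agent $I$ owns a decoy that is active at $x$. Fewer than $K$ agents do. Therefore $\cE$ is $(CK/S)$-regular on $\BB$. Since $K/(\lambda\delta)=O(T^5)$, it is $\lambda\delta$-regular.
\end{proof}

We next show that the agents uncover at most one vector of the chain per phase. Fix $v_0$ and a phased protocol with at most $M$ bits. Let $\Pi_k$ be the board after $k$ phases, and write $v=(v_1,\dots,v_{T+1})$. For $0\le l\le T+1$, let $P_l$ be the experiment in which $e_j$ is planted only for $j\le l$, while lists with $j>l$ consist of $m$ independent uniform pairs. The true experiment is $P_{T+1}$. Under $P_l$, the board is independent of $(v_{l+1},\dots,v_{T+1})$.

\begin{claim}[One Vector per Phase]\label{Cl:Many}
Let $\eta=S\sqrt{M/m}$. For $0\le k\le T-1$ and $k\le l\le T+1$, the laws of $(v,\Pi_k)$ under $P_l$ and $P_k$ are within total variation distance $2k\eta$.
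\end{claim}

\begin{proof}
Let $X_I$ denote all lists of agent $I$. The event $\Pi_k=\tau$ holds exactly when each $X_I$ lies in the set $\mathcal R_I(\tau)$ of inputs consistent with what $I$ wrote in $\tau$. Given $v$, the inputs are independent. Hence
\[
P_l(\Pi_k=\tau\mid v)=\prod_Ip_{I,l}(\tau,v),\qquad p_{I,l}(\tau,v)=P_l\big(X_I\in\mathcal R_I(\tau)\mid v\big).
\]
Fix $l$. For a board $\tau$ of $k\ge1$ phases, let $\Theta_k(v,\tau)$ be the product of the ratios $p_{I,l}/p_{I,k}$ over the group that writes in phase $k$. Set a ratio to $1$ if its denominator is zero, and put $\Theta_0=1$. We first prove that
\begin{equation}\label{Eq:OneGroup}
\EE_{P_k}(1-\Theta_k)_+\le\eta .
\end{equation}

Fix an agent $I$ of that group, and condition on $v_1,\dots,v_k$. Its lists have indices of the same parity as $k$. The lists planted under $P_l$ but not under $P_k$ are indexed by $\mathcal J=\{k+2,k+4,\dots\}\cap[l]$. The pairs $e_{\mathcal J}=(e_j)_{j\in\mathcal J}$ involve distinct vectors among $v_{k+1},\dots,v_{T+1}$. Under $P_k$, the tuple $e_{\mathcal J}$ is therefore uniform and independent of $\Pi_k$.

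Choose independent uniform positions $\pi=(\pi_j)_{j\in\mathcal J}$, and let $W$ be the tuple of pairs at these positions in the lists $X_{I,j}$. Under $P_k$, the tuple $W$ is uniform and independent of $\pi$. The law of $X_I$ under $P_k$ given $W=e$ equals its law under $P_l$ given $e_{\mathcal J}=e$. By Bayes' rule and the independence of the agents,
\[
\frac{p_{I,l}(\tau,v)}{p_{I,k}(\tau,v)}=\frac{P_k(W=e\mid\Pi_k=\tau)}{P_k(W=e)}\bigg|_{e=e_{\mathcal J}} .
\]
It follows that
\[
\EE_{P_k}\Big(1-\frac{p_{I,l}}{p_{I,k}}\Big)_+=\EE_{P_k}\,\TV\big(\mathrm{law}(W\mid\Pi_k),\mathrm{law}(W)\big)\le\sqrt{\MI(W;\Pi_k)} .
\]
For $s\in[m]$, let $W_s$ be the tuple read at the positions $\pi_j+s$ modulo $m$. Given $\pi$, these $m$ tuples are independent. By symmetry, $\MI(W_s;\Pi_k\mid\pi)=\MI(W;\Pi_k\mid\pi)\ge\MI(W;\Pi_k)$ for every $s$. So \eqref{Eq:Super} gives $\MI(W;\Pi_k)\le M/m$. Finally, for $a,b\ge0$,
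\begin{equation}\label{Eq:Prod}
(1-ab)_+\le(1-a)_++(1-b)_+ .
\end{equation}
Summing over the agents of the group proves \eqref{Eq:OneGroup}.

We now use induction on $k$, for all $l$ at once. The case $k=0$ is trivial. Let $k\geq1$, and let $\tau'$ be the first $k-1$ phases of $\tau$. An agent of the group that is silent in phase $k$ has $\mathcal R_I(\tau)=\mathcal R_I(\tau')$. It has no list with index $k$, so $p_{I,k}=p_{I,k-1}$. On the support of $P_k$, the likelihood ratio of $P_l$ to $P_k$ at $(v,\tau)$ is thus $\Theta_k(v,\tau)\Theta_{k-1}(v,\tau')$. By \eqref{Eq:Prod}, the distance in question is at most
\[
\EE_{P_k}(1-\Theta_k)_++\EE_{P_k}(1-\Theta_{k-1})_+ .
\]
The first term is at most $\eta$. The second is the mean of a $[0,1]$-valued function of $(v,\Pi_{k-1})$. By the induction hypothesis, replacing $P_k$ by $P_{k-1}$ changes it by at most $2(k-1)\eta$. After this replacement it is at most $\eta$, by \eqref{Eq:OneGroup}.
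\end{proof}

\begin{theorem}\label{Th:Many}
There are absolute constants $c,C>0$ for which the following holds. Suppose that
\[
T_\eps\ge C,\qquad S\ge CT_\eps^5,\qquad D\ge CT_\eps^3\log(SBD).
\]
Suppose the graph contains two disjoint sets of at least $S/4$ agents each, at distance $\rho$. Then every protocol that solves the class given by Assumptions~\ref{As:Obj} and \ref{As:Local} uses at least $c\rho T_\eps$ rounds. In particular, it uses at least $cT_\eps$ rounds on every graph.
\end{theorem}

\begin{proof}
Rescale as above, with $T=\lfloor c_0T_\eps\rfloor\ge10$. Choose $\cA$ and $\cB$ of size $\lceil S/4\rceil$ inside the two sets; this can only increase the distance. Suppose a protocol with at most $\rho T/4$ rounds solves the class.

The instance involves at most $4STm$ independent uniform vectors, and $K\log(8STm)=O(T^3\log(SBD))$. By Lemma~\ref{Lem:RIP}, they form a good family with probability at least $0.99$. In that case the instance belongs to the class, by Lemmas~\ref{Lem:Convexify} and \ref{Lem:Instance}. We may therefore fix the shared randomness so that, with probability at least $0.49$, the family is good and the protocol succeeds. By Lemma~\ref{Lem:Phases} and \eqref{Eq:Gap}, $v_T$ is active at $\hat y$ with probability at least $0.49$.

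Under $P_{T-1}$, the vector $v_T$ is independent of $\hat y$. By Hoeffding's inequality, it is active at $\hat y$ with probability at most $2e^{-D\delta^2/8}\le0.01$. Apply Claim~\ref{Cl:Many} with $k=T-1$ and $l=T+1$, for each value of $v_0$. The true probability is at most $0.01+2T\eta=0.11$. This is a contradiction.
\end{proof}

\subsection{Extension to Two Agents}

Above, the decoys were harmless because each appeared in only one of many functions. With two agents, we instead give the decoys small coefficients and hide all coefficients under a large additive mask.

Let $\kappa=\lceil C_3K/(\lambda\delta)\rceil=O(T^5)$ for a large absolute constant $C_3$, and now put
\[
m=M\big(30(7\kappa)^T\big)^4,\qquad\gamma=\sqrt{M/m}.
\]
Consider the tree whose nodes are the strings over $[m]$ of length at most $T$. Let $\cV$ be the set of its non-root nodes. The logarithm of the number of nodes is $O(T\log M+T^2\log T)$. If $D\ge CT^5\log(SBD)$, Lemma~\ref{Lem:RIP} provides a good family $(u_\nu)$ indexed by the nodes. We fix this family once and for all.

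For a node $\nu$ of depth $j$, let $\Phi_\nu(x)$ be $F_j$ applied to the inner products of $x$ with the vectors on the path from the root $\emptyset$ to $\nu$. For $\nu\in\cV$ and $\sigma\in\ZZ^{\cV}$, put
\[
d_\nu=\Phi_\nu-\Phi_{\mathrm{parent}(\nu)},\qquad d[\sigma]=\frac1\kappa\sum_{\nu\in\cV}\sigma_\nu d_\nu .
\]
Each $d_\nu$ is regular. By Lemma~\ref{Lem:Chain}, it vanishes near $x$ unless $u_\nu$ or $u_{\mathrm{parent}(\nu)}$ is active at $x$.

\paragraph{The instance.} Draw the following objects independently.
\begin{itemize}
\item A uniform leaf $w$. Let $w_j$ be its ancestor of depth $j$, let $t_j\in\ZZ^{\cV}$ be the indicator of $w_j$, and put $y_j=\kappa(t_1+\dots+t_j)$, with $y_0=0$.
\item A noise vector $\xi=\sum_\nu\xi_\nu$, summed over the nodes of depths $1,\dots,T-1$. The $\xi_\nu$ are independent. With probability $\gamma$, $\xi_\nu$ is the indicator of a uniformly random child of $\nu$, and otherwise it is zero.
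\item A second noise vector $\xi'$ with the same law.
\item A uniform mask $\mu\in\{0,\dots,Q-1\}^{\cV}$, where $Q=100(\kappa+2)|\cV|$.
\end{itemize}
Put $\sigma=y_T+\xi+\xi'$. Choose two agents at distance $\Delta$, called Alice and Bob, and let
\[
g_{\rm Alice}=\Phi_\emptyset+S\,d[\mu],\qquad g_{\rm Bob}=\Phi_\emptyset+S\,d[\sigma-\mu].
\]
All other agents have $g_I=\Phi_\emptyset$. As before, $f_I=\chi g_I+\Psi$.

\begin{lemma}\label{Lem:TwoInstance}
Every $f_I$ has a bounded, Lipschitz gradient. The average has the form in Lemma~\ref{Lem:Convexify}(b), with $v_j=u_{w_j}$.
\end{lemma}

\begin{proof}
Each $g_I$ is a finite linear combination of regular functions, and $\chi$ has compact support. This gives the first statement. By telescoping, the average of the $g_I$ is $\Phi_\emptyset+d[\sigma]=\Phi_w+\cE$, where $\cE=d[\xi+\xi']$ and $\cE(0)=0$.

In each noise vector, a given node is the parent in at most one term and the child in at most one term. By \eqref{Eq:Active}, all but at most $4K$ terms of $\cE$ vanish near any given $x\in\BB$. So $\cE$ is $(CK/\kappa)$-regular on $\BB$, and $CK/\kappa\le\lambda\delta$.
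\end{proof}

Fix a phased protocol for Alice and Bob with $T-1$ phases and at most $M$ bits. We turn it into a protocol with inputs in the group $\ZZ_Q^{\cV}$. Alice lifts her input to $\{0,\dots,Q-1\}^{\cV}$ and uses it in place of $\mu$. Bob lifts his to $\{-Q+1,\dots,0\}^{\cV}$ and uses it in place of $\sigma-\mu$. On the residues of $\mu$ and $\sigma-\mu$, this reproduces the true run whenever $\mu\ge\sigma$ in every coordinate. The entries of $\sigma$ lie in $[0,\kappa+2]$, so the two runs differ with probability at most $0.01$.

For $a,b\in\ZZ_Q^{\cV}$, let $\Pi_k(a,b)$ be the law of the board after $k$ phases on inputs $a+\xi$ and $b+\xi'$. We regard $\xi$ and $\xi'$ as private coins, so Lemma~\ref{Lem:Rect} applies.

From now on let $a=\mu-\xi\bmod Q$. It is uniform and independent of $(w,\xi,\xi')$. For vectors $s,s'$ that are functions of $w$, write $[s,s']$ for the input pair $(a+s,-a+s')$. The run on the residues of $\mu$ and $\sigma-\mu$ corresponds to $[0,y_T]$. Define the pseudometric
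\[
\dist_k\big([s_1,s_1'],[s_2,s_2']\big)=\Big(\EE_{a,w}\,\hel^2\big(\Pi_k(a+s_1,-a+s_1'),\,\Pi_k(a+s_2,-a+s_2')\big)\Big)^{1/2}.
\]
Since $a$ is uniform, $\dist_k$ is \emph{shift invariant}: it is unchanged if one function of $w$ is added to $s_1,s_2$ and subtracted from $s_1',s_2'$.

\begin{claim}[The Last Step Is Hidden]\label{Cl:Two}
We have $\dist_{T-1}([0,y_{T-1}],[0,y_T])\le1/15$.
\end{claim}

\begin{proof}
Put $\eta=2\sqrt\gamma=\frac1{15}(7\kappa)^{-T}$. For $i\in\{1,\kappa\}$ and $0\le j\le T-1$, define
\[
U_i(k,j)=\max\Big\{\dist_k\big([0,y_j],[i\,t_{j+1},y_j]\big),\ \dist_k\big([0,y_j],[0,y_j+i\,t_{j+1}]\big)\Big\}.
\]
A shift moves $y_j$ to Alice's side, so this definition is symmetric in the two agents. Below we write $t=t_{j+1}$.

\emph{Step 1: $U_\kappa(k,j)\le3\kappa\,U_1(k,j)$.} Write $y=y_j$ and $U=U_1(k,j)$. By shift invariance,
\[
\dist_k([t,y],[t,y-t])=\dist_k([0,y+t],[0,y])\le U .
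\]
Hence $\dist_k([0,y],[t,y-t])\le2U$. Adding $\kappa$ shifted copies of this inequality gives
\[
\dist_k([0,y],[\kappa t,y-\kappa t])\le2\kappa U .
\]
By Lemma~\ref{Lem:Rect}(b), both $\dist_k([0,y],[\kappa t,y])$ and $\dist_k([\kappa t,y-\kappa t],[\kappa t,y])$ are at most $2\sqrt2\,\kappa U$. After a shift, the second of these is $\dist_k([0,y],[0,y+\kappa t])$.

\emph{Step 2: if $1\le j\le T-1$, then $\dist_k([0,y_{j-1}],[t,y_{j-1}])\le\eta$ for every $k$.} Condition on $a$ and $w_{j-1}$. This fixes the pair $[0,y_{j-1}]$. Let $\Pi$ be the board on this pair. The variables $\xi_\nu$, for the $m$ children $\nu$ of $w_{j-1}$, are independent. By \eqref{Eq:Super}, the average of $\MI(\xi_\nu;\Pi)$ over these children is at most $M/m$.

Write this mutual information as an average of relative entropies, and keep only the non-zero values of $\xi_\nu$, which have total probability $\gamma$. Since $w_j$ and $w_{j+1}$ are successive uniform children, we obtain
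\[
\EE_w\,\KL\big(\mathrm{law}(\Pi\mid\xi_{w_j}=t)\,\|\,\mathrm{law}(\Pi)\big)\le\frac{M}{\gamma m}=\gamma .
\]
The conditional law here is also the law of the board on $[t,y_{j-1}]$ given $\xi_{w_j}=0$. Removing that condition changes it by at most $\gamma$ in total variation. The inequalities $\hel^2\le\KL$ and $\hel^2\le\TV$, together with the triangle inequality, give the bound $2\sqrt\gamma$. The same proof applies with Alice and Bob exchanged.

\emph{Step 3: $U_1(k,j)\le(7\kappa)^k\eta$ whenever $0\le k\le j\le T-1$.} We use induction on $k$. For $k=0$, all distances vanish. Let $k\ge1$. By symmetry we may assume that Alice writes in phase $k$.

Given her input and the earlier board, the law of her next message does not depend on Bob's input. Therefore $\dist_k=\dist_{k-1}$ for pairs with the same first entry. In particular,
\[
\dist_k([0,y_j],[0,y_j+t])\le U_1(k-1,j),\qquad\dist_k([0,y_{j-1}],[0,y_j])\le U_\kappa(k-1,j-1).
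\]
The first inequality and the induction hypothesis handle one term of $U_1(k,j)$. For the other term, Lemma~\ref{Lem:Rect}(a), the triangle inequality through $[0,y_{j-1}]$, and Step 2 give
\[
\dist_k([0,y_{j-1}],[t,y_j])=\dist_k([t,y_{j-1}],[0,y_j])\le\eta+U_\kappa(k-1,j-1).
\]
One more triangle inequality, Step 1 and the induction hypothesis yield
\[
\dist_k([0,y_j],[t,y_j])\le\eta+2U_\kappa(k-1,j-1)\le\eta+6\kappa(7\kappa)^{k-1}\eta\le(7\kappa)^k\eta .
\]

Finally, Steps 1 and 3 give $U_\kappa(T-1,T-1)\le(7\kappa)^T\eta=1/15$.
\end{proof}

\begin{theorem}\label{Th:Two}
There are absolute constants $c,C>0$ for which the following holds. Suppose that
\[
T_\eps\ge C,\qquad D\ge CT_\eps^5\log(SBD).
\]
On every connected graph with $S\ge2$ agents, every protocol that solves the class given by Assumptions~\ref{As:Obj} and \ref{As:Global} uses at least $c\Delta T_\eps$ rounds. For $S=2$, the hard inputs have the form $(\Lambda,2f-\Lambda)$, with $\Lambda$ independent of $f$.
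\end{theorem}

\begin{proof}
Rescale as before, with $T=\lfloor c_0T_\eps\rfloor$. By Lemmas~\ref{Lem:Convexify} and \ref{Lem:TwoInstance}, the random instance always belongs to the class. Suppose a protocol with at most $\Delta T/4$ rounds solves the class. Fix its shared randomness so that it succeeds with probability at least $1/2$ on this instance. By Lemma~\ref{Lem:Phases} and \eqref{Eq:Gap}, $u_w$ is active at $\hat y$ with probability at least $1/2$.

On the pair $[0,y_{T-1}]$, the board is independent of the last symbol of $w$, given $w_{T-1}$. By \eqref{Eq:Active}, $u_w$ is then active at $\hat y$ with probability at most $K/m\le0.01$. By Claim~\ref{Cl:Two}, passing to $[0,y_T]$ adds at most $\sqrt2/15<0.1$. Passing to the true run adds at most $0.01$. The total is less than $1/2$, a contradiction.

For the last statement, take $\Lambda=f_{\rm Alice}$. It depends only on $\mu$, whereas $f$ depends only on $\sigma$.
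\end{proof}

\section{Discussion}\label{Sec:Discussion}

Consider a complete graph, with $S,D,B$ satisfying the hypotheses of Claim~\ref{Cl:Upper} and Theorem~\ref{Th:Many}. When $N\le L^2/\eps$, the two upper bounds of Claim~\ref{Cl:Upper} coincide. As $N$ grows further, the cost for convex components stays $O(LR/\eps)$. The cost for non-convex components keeps growing as $\sqrt{NR^2/\eps}$, until it reaches $(LR/\eps)^2$ at $N=L^4R^2/\eps^3$. The gradient Lipschitz constant, which enters \cite{GV} as a hypothesis for convergence, thus governs the optimal number of rounds throughout this range.

For $N\ge L^4R^2/\eps^3$, the iteration studied in \cite{GV} is itself optimal in this setting, once it is given a constant step size and averaging. With uniform weights, the fused state is $\bar x_{k+1}=\frac1S\sum_I\mathcal P_{\cX}[\bar x_k-\alpha\nabla f_I(\bar x_k)]$, where $\mathcal P_{\cX}$ is the projection onto $\cX$. Suppose transmitted states are rounded toward zero with error at most $\zeta$. For a minimizer $x^*$, non-expansiveness of the projection and convexity of $f$ give
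\[
\|\bar x_{k+1}-x^*\|^2\le\|\bar x_k-x^*\|^2-2\alpha\big(f(\bar x_k)-f^*\big)+\alpha^2L^2+4R\zeta .
\]
With $\alpha=\eps/L^2$ and $\zeta=\alpha\eps/(16R)$, the running average is $\eps$-optimal after $O((LR/\eps)^2)$ rounds.

Scaman et al.\ \cite{SBBLM} asked for the optimal rate when only the average is assumed to be Lipschitz. Their method takes $O(\Delta D^{1/4}LR/\eps)$ rounds and, as they note, does not need convex components. Take $N=\infty$ in Theorem~\ref{Th:Many}, with $S$ and $B$ polynomial in $D$ and $T_\eps$ of order $(D/\log D)^{1/3}$. It follows that, when non-convex components are allowed, the factor $D^{1/4}$ cannot be replaced by $o((D/\log D)^{1/6})$. We do not settle their question for convex components.

Their method also shows that some polynomial lower bound on $D$ is needed in our theorems. We have not optimized the exponents in the conditions on $D$ and $S$. The main case left open is a small number of agents under Assumption~\ref{As:Local}, since the masks in Theorem~\ref{Th:Two} have very large gradients.

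\subsection{Privacy}

Function sharing has two stages: the agents obfuscate their objectives, and then they run a solver on the obfuscated functions. Privacy analyses such as \cite{GGCV} allow any solver that sees only those functions. Theorem~\ref{Th:Two} applies to every such solver with bounded messages. For the masks constructed there and in high dimension, none improves on gradient aggregation by more than a constant factor in rounds. In the example of Section~\ref{Sec:Example}, this is so even though the original problem needed no cooperation. The theorem does not cover protocols that also use the original functions, and it does not say that every choice of masks is this costly. For instance, masks that keep each component convex and $O(L)$-Lipschitz retain the $O(\Delta LR/\eps)$ bound of Claim~\ref{Cl:Upper}.

\end{document}
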